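# The Gibbs Phenomenon of Weighted Fourier Extension: A Universal Airy Front

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the shape of a regularized Fourier extension in the extended region. Let $N$ be the degree, $\epsilon$ the regularization level and $L=\log(1/\epsilon)$. We allow $C^2$ domains in any dimension, continuous or oversampled uniform data, and standard filters such as the truncated SVD and Tikhonov regularization. The coefficient weights are $h(\ell/N)$, with a fixed even Lipschitz profile that is smallest at the origin. For resolved data and $L^p\le N\le1/\epsilon$, with $p$ a constant, we prove in an $L^2$ sense that the extension follows the function for a distance of order $L/N$ and then falls along the integrated Airy function. For positive analytic data it therefore undershoots zero by at least 27.4% of the boundary value as $\epsilon\to0$. For the weighted truncated SVD on an interval, we compute the uniform limit as $N\to\infty$, show that this constant is exact, and find the decay of the subsequent ripples. Finally, we show that the weights $(1+b^2|\ell/N|^2)^{r/2}$, $b\le L$, remove the normalized energy of the undershoot if and only if $b/L^{1/3}\to\infty$.

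## 1 Introduction

Fourier extension approximates a nonperiodic function on a domain by a Fourier series on a larger box, and so avoids the Gibbs phenomenon on that domain [4, 8, 10]. Its least-squares system is severely ill-conditioned, but frame theory explains why a regularized solution is still accurate [1, 2]. Parameter selection and pointwise convergence on the original domain have also been studied [3, 13].

Outside the domain the computed extension oscillates strongly, which matters whenever it is used as a periodic function. Lyon [9] reduced the oscillations by post-processing. Zhao, Wang, Yagola and Li [15] proposed to weight the coefficients and apply a generalized truncated SVD (GTSVD). Their analysis treats infinitely many modes and a fixed weight. Their algorithm uses $|\ell|\le N$, uniform samples and a weight $h(\ell/N)$ normalized by the empirical rule $h(1/4)=10$. Three questions remain. What is the shape of the oscillations? How large are they? How strong must a weight be to remove them?

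To our knowledge, earlier results do not answer these questions. Without weights, the regularized coefficients approach those of the extension by zero as $N\to\infty$ [1], but this $\ell^2$ statement does not resolve the boundary layer. The closest recent work is that of Wu [14]. It determines stability constants of a one-dimensional sampled frame on an exponential scale, using an equilibrium measure that has a gap next to the physical interval.

In this paper we show that the answers are governed by the function
$$
\mathcal A(u)=\int_{-\infty}^{-u}\operatorname{Ai}(v)\,dv .
$$
It passes from $1$ at $-\infty$ to $0$ at $+\infty$. Its minimum is $-\mathfrak g$, where $\mathfrak g=0.27435\ldots$ is about three times the classical Gibbs constant $0.0895$. Put $L=\log(1/\epsilon)$.

- On a $C^2$ domain, for resolved data and $L^p\le N\le1/\epsilon$, the extension is close in $L^2$ to the function times an explicit front (Theorem 1). For each fixed admissible weight profile and each of the standard filters, the front is $\mathcal A$, displaced by a distance of order $L/N$ and of width of order $L^{1/3}/N$.
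- For the GTSVD on an interval, the boundary layer converges uniformly as $N\to\infty$ to an explicit profile. Its undershoot tends to exactly $\mathfrak g$ as $\epsilon\to0$. Its ripples decay only like $1/(\sqrt X\log X)$ in the scaled distance $X$ (Theorem 2).
- For positive analytic data, $L^{1/3}$ is the critical scale for removing the undershoot, both within a family of algebraic weights and by a change of filter (Theorem 3).

Several ingredients are classical. Lemma 1 is a standard estimate of regularization theory [5]. The half-space factorization comes from prediction theory [7], and Section 3 uses the Wiener–Hopf approach to self-adjoint Toeplitz operators [11]. Airy fronts are known for dispersive difference schemes [6] and for minimum-phase wavelet filters [12]. Our main step is the construction of matching primal and dual test functions on a curved, sampled domain, which requires no knowledge of the singular vectors.

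### 1.1 Overview of the paper

Section 2 sets up the method and proves the front law in all dimensions. Section 3 computes the exact profile on an interval. Section 4 applies the front law to the design of weights and filters. Section 5 collects conclusions and limitations.

## 2 Formulation and analysis of the extension in the extended region

### 2.1 The weighted extension and the Airy front

Regard $\Lambda=(-T,T)^d$ as a torus, and let $\Omega\subset\Lambda$ be a compact domain with $C^2$ boundary. Let $\rho(x)$ be the signed distance to $\partial\Omega$, positive outside $\Omega$. Let $n=n(x)$ be the outer unit normal at a nearest boundary point. Put
$$
B=[-1,1]^d,\qquad k=\frac{\pi N}{T},\qquad \phi_\ell(x)=(2T)^{-d/2}e^{\mathrm i\pi\ell\cdot x/T},\quad \ell\in NB\cap\mathbb Z^d .
$$
We treat two kinds of data.

- *Continuous data.* Here $\mu$ is Lebesgue measure, $\beta=0$ and $\mathcal Z=\{0\}$.
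- *Uniform sampling.* Here $\mu$ has mass $M^{-d}$ at each point of $M^{-1}\mathbb Z^d$, where $M=\gamma N$, $2TM\in\mathbb N$ and $\gamma T>1$. We put $\beta=\pi/(\gamma T)$ and $\mathcal Z=2\gamma T\,\mathbb Z$.

In both cases the $\phi_\ell$ are orthonormal in $L^2(\Lambda,\mu)$. We write $\|\cdot\|$ for the norm of this space and $\|\cdot\|_\Omega$ for that of $L^2(\Omega,\mu)$.

**Assumption.** The weight is
$$
h(\xi)=h_0(\xi)\,(1+b^2|\xi|^2)^{r/2},\qquad 0\le b\le L, \tag{1}
$$
where $r>0$ is fixed and $h_0$ is a fixed even Lipschitz function on $B$ with $h_0\ge h_0(0)=1$. The filter $\varphi:[0,1]\to[0,1]$ satisfies
$$
\varphi(\sigma)\le \frac{K\sigma}{\epsilon},\qquad 1-\varphi(\sigma)\le\frac{K\epsilon}{\sigma},\qquad 1\le K\le\epsilon^{-1/2}. \tag{2}
$$

Let $\mathcal Fc=\sum c_\ell\phi_\ell$, $\mathcal R=\operatorname{diag}h(\ell/N)$ and $\mathcal Gc=(\mathcal F\mathcal R^{-1}c)|_\Omega$. If $(\sigma_i,v_i,u_i)$ is a singular system of $\mathcal G$, the extension of the data $f$ is
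$$
\mathcal Qf=\mathcal F\mathcal R^{-1}\mathcal Tf,\qquad \mathcal Tf=\sum_{\sigma_i>0}\frac{\varphi(\sigma_i)}{\sigma_i}\langle f,u_i\rangle v_i .
$$
The GTSVD corresponds to $\varphi=1_{\sigma>\epsilon}$ and Tikhonov regularization to $\varphi=\sigma^2/(\sigma^2+\epsilon^2)$. Both have $K=1$. The classical method is the GTSVD with $h\equiv1$. Up to a constant factor, the $N$-dependent weights of [15] of order at least one, including the exponential weight, have the form (1) with $b=0$. Unlike [15], we normalize the constant mode in the same way as the others.

For a unit vector $n$ define
$$
E_n=\{\eta\in\mathbb R:\eta n\in B+\mathcal Z^d\},\qquad \kappa_j(n)=\frac j\pi\int_{\mathbb R\setminus E_n}\frac{d\eta}{\eta^{j+1}}\quad(j=1,3),\qquad a_n=(\kappa_3(n)L)^{1/3}.
$$
For continuous data, $\kappa_j(n)=\frac2\pi\|n\|_\infty^j$. The *front* is
$$
F_n(X)=\mathcal A_{b/a_n}\!\left(\frac{X-\kappa_1(n)L}{a_n}\right),\qquad \mathcal A_\tau(u)=\frac1{\Gamma(r)}\int_0^\infty\mathcal A(u-\tau v)\,v^{r-1}e^{-v}\,dv .
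$$
In particular $\mathcal A_0=\mathcal A$.

We use $\hat u(\xi)=\int u(X)e^{-\mathrm iX\xi}dX$ and $\theta=1_{(-\infty,0)}$, so that $\hat\theta=\pi\delta_0+\mathrm i\,\mathrm{p.v.}(1/\xi)$. Then
$$
\hat F_n=(1+b^2\xi^2)^{-r/2}e^{-\mathrm i\Phi_n}\,\hat\theta,\qquad \Phi_n(\xi)=L\Big(\kappa_1\xi+\frac{\kappa_3\xi^3}3\Big)+r\arctan b\xi. \tag{3}
$$
The standard Airy asymptotics give
$$
|\mathcal A(u)-\theta(u)|\le\mathcal M(u):=C(1+|u|)^{-3/4},\qquad |\mathcal A'(u)|\le C(1+|u|)^{-1/4}. \tag{4}
$$
Constants $C$ depend only on $\Omega,T,\gamma,h_0,r$, and $L$ is always assumed large. We write
$$
\mathcal E=L^{1/5}+\log K .
$$

### 2.2 Analysis of the regularized solution

The first lemma reduces the problem to finding two test functions.

**Lemma 1.** *For every coefficient vector $c$ and every $y\in L^2(\Omega,\mu)$,*
$$
\|\mathcal Qf-\mathcal F\mathcal R^{-1}c\|\le\|c-\mathcal G^*y\|_{\ell^2}+\frac K\epsilon\|f-\mathcal Gc\|_\Omega+K\epsilon\|y\|_\Omega .
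$$

*Proof.* We have
$$
\mathcal Tf-c=\mathcal T(f-\mathcal Gc)-(I-\mathcal T\mathcal G)(c-\mathcal G^*y)-(I-\mathcal T\mathcal G)\mathcal G^*y .
$$
By (2), $\|\mathcal T\|\le K/\epsilon$, $\|I-\mathcal T\mathcal G\|\le1$ and $\|(I-\mathcal T\mathcal G)\mathcal G^*\|\le K\epsilon$. Also $\|\mathcal F\mathcal R^{-1}\|\le1$. ∎

The test functions come from factorizing two smoothed versions of the weight. Put
$$
L_1=L+\log K+L^{1/5},\qquad L_2=L-\log K .
$$
By linear interpolation along rays, choose even functions $0\le g_\nu\le L_\nu$, $\nu=1,2$, with Lipschitz constants $O(L^2)$, such that

- $g_1=\log h$ on $(1-4/L)B$, $\ g_1\ge\log h$ on $B$, and $g_1=L_1$ outside $(1-3/L)B$;
- $g_2=\log h$ on $B$, and $g_2=L_2$ outside $(1+1/L)B$.

For sampled data, these functions and all multipliers in this section are defined on the period cell and extended $\mathcal Z^d$-periodically.

Fix an even Schwartz function $\psi\ge0$ of integral one whose Fourier transform is supported in the unit ball. Put $\psi_L=L^{4d}\psi(L^4\cdot)$ and
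$$
A_\nu=g_\nu*\psi_L-(g_\nu*\psi_L)(0).
$$
Then
$$
|A_\nu-g_\nu|\le C\min\{L^{-2},|\xi|\}. \tag{5}
$$
The first bound follows from the Lipschitz constant. For the second, note that on $\frac12B$ the function $g_\nu$ is the sum of a term with gradient $O(1)$ and a term with Hessian $O(L^2)$. Hence $\nabla(A_\nu-g_\nu)=O(1)$ on $\frac14B$.

The function $A_\nu$ is the Fourier transform of a real even measure $\alpha_\nu$. This measure has mass zero, support in $|x|\le L^4$ and total variation at most $CL^{4d+1}$. For sampled data it is carried by $\beta\mathbb Z^d$. Define the real function
$$
\Theta_{\nu,n}(\xi)=-\int\operatorname{sgn}(x\cdot n)\sin(x\cdot\xi)\,d\alpha_\nu(x).
$$

**Lemma 2.** *There is a power $S\ge L^2$ of $L$, with exponent depending only on $d$, such that the following holds for $A=A_\nu$ and $\Theta=\Theta_{\nu,n}$. Each of*
$$
e^{-A},\qquad e^{-\mathrm i\Theta},\qquad e^{-A-\mathrm i\Theta},\qquad e^{A-\mathrm i\Theta}
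$$
*is the Fourier transform of a measure $\lambda+\lambda'$, where $\lambda$ has mass one and support in $|x|\le S$, and $\int(1+|x|)\,d|\lambda'|\le e^{-L^2}$. For the first three, $\lambda$ has total variation at most $S$. For the third it is carried by $\{x\cdot n\ge0\}$, and for the fourth by $\{x\cdot n\le0\}$.*

*Proof.* The functions $A\pm\mathrm i\Theta$ are the transforms of $(1\pm\operatorname{sgn}(x\cdot n))\alpha_\nu$. These measures have mass zero and are carried by the two half-spaces. Let $\lambda$ consist of the first $\lceil L^{4d+2}\rceil$ terms of the exponential series. The $m$th term has support in $|x|\le mL^4$ and variation at most $(CL^{4d+1})^m/m!$. This proves everything except the bound on the variation of $\lambda$.

Each of the first two multipliers differs from a bounded constant by a function of $L^2$ norm $O(L)$, on $\mathbb R^d$ or on the period cell. Plancherel's theorem and the Cauchy–Schwarz inequality bound the variation of its kernel on $|x|\le2L^{4d+6}$ by a power of $L$. The third multiplier is the product of the first two. ∎

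Next we evaluate the phase in the normal direction.

**Lemma 3.** *The functions $\kappa_1,\kappa_3$ are positive and $\frac12$-Hölder on the unit sphere. Uniformly in $n$ and $\nu$,*
$$
\int_{\mathbb R}\big|e^{-\mathrm i\Theta_{\nu,n}(\xi n)}-e^{-\mathrm i\Phi_n(\xi)}\big|^2\,\frac{d\xi}{\xi^2}\le C\mathcal E . \tag{6}
$$

*Proof.* For $\delta\le1/4$, let $\Sigma_n(\delta)$ be the set of $\eta$ for which some coordinate $\eta n_l$ is within $\delta$ of $\pm1+\mathcal Z$. It lies in $|\eta|\ge3/4$. Substituting $\eta'=\eta n_l$ for each $l$ gives
$$
\int_{\Sigma_n(\delta)}\eta^{-2}\,d\eta\le C\delta. \tag{7}
$$
If $|n-n'|=\delta^2$, then $E_n$ and $E_{n'}$ differ only inside $\Sigma_n(\delta)\cup\{|\eta|>1/\delta\}$. This gives the Hölder continuity. Positivity holds because distinct translates of $B$ by $\mathcal Z^d$ are separated.

For even $u$ with $u/\eta\in L^2$, put
$$
\mathcal Hu(\xi)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{\xi\,u(\eta)}{\eta^2-\xi^2}\,d\eta .
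$$
Up to sign, $\mathcal Hu/\xi$ is the Hilbert transform of $u/\eta$, so the two have the same $L^2$ norm. We have
$$
\mathcal H[\cos(s\eta)-1]=-\sin(|s|\xi),\qquad \mathcal H\big[\tfrac12\log(1+b^2\eta^2)\big]=\arctan b\xi .
$$
Integrating the first identity against $\alpha_\nu$ shows that $\Theta_{\nu,n}(\xi n)=\mathcal H[A_\nu(\cdot\,n)](\xi)$. By (5),
$$
A_\nu(\eta n)=L_\nu1_{\mathbb R\setminus E_n}+\tfrac r2\log(1+b^2\eta^2)+u_1+u_2 .
$$
Here $u_1=O(L)$ is supported in $\Sigma_n(4/L)$. The remainder satisfies $|u_2|\le C|\eta|$ for $|\eta|\le1/2$ and $|u_2|\le C\log(L+L|\eta|)$ elsewhere, so $\|\mathcal Hu_2/\xi\|_2\le C\log L$.

For $|\xi|\le1/4$, (7) gives $|\mathcal Hu_1|\le C|\xi|$. Expanding the kernel gives $\mathcal H1_{\mathbb R\setminus E_n}=\kappa_1\xi+\kappa_3\xi^3/3+O(|\xi|^5)$. Since $|L_\nu-L|\le\mathcal E$,
$$
|\Theta_{\nu,n}(\xi n)-\Phi_n(\xi)|\le C\mathcal E|\xi|+CL|\xi|^5+|\mathcal Hu_2(\xi)|,\qquad|\xi|\le1/4 .
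$$
Now use $|e^{\mathrm iv}-1|\le\min\{2,|v|\}$. The three terms contribute $O(\mathcal E)$, $O(L^{1/5})$ and $O(\log^2L)$ to (6). The range $|\xi|>1/4$ contributes $O(1)$. ∎

We now build the test functions. Assume
$$
S^{50}L^{2r}\le N\le1/\epsilon. \tag{8}
$$
Let $f_0$ be a trigonometric polynomial on $\Lambda$ of degree at most $N/L$ in each variable, with $|f_0|\le1$ and $|\nabla f_0|\le1$.

Through the proof of Lemma 4, lengths are multiplied by $k$. The torus then has side $2\pi N$, the nodes are $\beta\mathbb Z^d$, and $\rho$ is the scaled distance. The operator $m(D)$ multiplies the $\ell$th Fourier coefficient by $m(\ell/N)$. Put
$$
\|\cdot\|_k=\sqrt k\,\|\cdot\|,\qquad \Pi=1_B(D),\qquad [\xi]=\min\{1,\operatorname{dist}(\xi,\mathcal Z^d)\},
$$
where $\|\cdot\|$ is still the norm of Section 2.1. Thus $\|1\|_k\le C\sqrt N$, and the indicator of each slab $\{m\le\rho\le m+1\}$ has $\|\cdot\|_k$-norm $O(1)$.

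The multipliers of Lemma 2 will act through their truncated kernels $\lambda$. Passing between these and the exact symbols causes errors $O(e^{-L^2/2})$, because every other factor below is $e^{O(L)}$. We omit such errors.

Take a partition of unity $\{\zeta_j\}$ on the torus, formed by translates of one dilated nonnegative bump function of Gevrey order 2. We choose the supports to be $O(S^{20d})$ cubes of side comparable to $NS^{-20}$, with bounded overlap. Then

- $\zeta_jf_0$ has Lipschitz constant $O(S^{20}/N)$;
- $\zeta_j$ differs uniformly by $O(\exp(-c\sqrt{NS^{-20}/L}))=O(e^{-L^2})$ from a function with spectrum in $B/L$.

Let $n_j$ be the value of $n$ at a point of the $j$th cube. In a tubular neighbourhood of the boundary, $\nabla\rho=n$ is $O(1/N)$-Lipschitz. Hence, for $x\in\operatorname{supp}\zeta_j$ with $|\rho(x)|\le3S$, and for $|v|\le2S$,
$$
n(x)=n_j+O(S^{-20}),\qquad \rho(x+v)=\rho(x)+v\cdot n_j+O(S^{-19}). \tag{9}
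$$
Let $\vartheta_1(X)=\int_1^2\theta(X-v)\,dv$, $\vartheta_2(X)=\vartheta_1(X+3)$ and $\chi_\nu=\vartheta_\nu(\rho)$. Writing $\Theta_{\nu j}=\Theta_{\nu,n_j}$, define
$$
P=f_0\sum_j\zeta_j\,e^{-A_1-\mathrm i\Theta_{1j}}(D)\chi_1,\qquad y=\sum_je^{A_2-\mathrm i\Theta_{2j}}(D)(\zeta_jf_0\chi_2),
$$
$$
z_\nu=f_0\sum_j\zeta_j\,e^{-\mathrm i\Theta_{\nu j}}(D)\chi_\nu .
$$

**Lemma 4.** *Under (8) the following statements hold.*

1. *$P=f_0$ on $\Omega$, and $y=0$ outside $\Omega$.*
2. *$\|z_1-z_2\|_k+\|P-f_0F_n(\rho)\|_k\le C\sqrt{\mathcal E}$.*
3. *$\|[D]z_\nu\|_k+\|[D]\chi_1\|_k\le C$, and $\|z_2\|_k\le C\sqrt N$.*
4. *$\|P-e^{-A_1}(D)z_1\|_k\le CL^{-r}$, and $y=e^{A_2}(D)\tilde z$ with $\|\tilde z-z_2\|_k\le C$.*
5. *$\|P-\Pi P\|_k\le C\epsilon/K$.*

*Proof.* (1) Let $x\in\Omega\cap\operatorname{supp}\zeta_j$, $|v|\le S$ and $v\cdot n_j\ge0$. Then $\rho(x-v)\le1$ by (9), or trivially if $\rho(x)<-3S$. So $\chi_1(x-v)=1$. Since the kernel has mass one, $P(x)=f_0(x)$. Similarly, $\rho(x)\le-1$ and $v\cdot n_j\le0$ imply $\rho(x+v)\le0$, which gives the support of $y$.

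(2) For a function $g$ on $\mathbb R$, put $\|g\|_*^2=\sum_{m\in\mathbb Z}\sup_{[m,m+1]}|g|^2$. Then $\|g\|_*\le C\|g\|_{W^{1,2}}$. Only $O(S^{20(d-1)})$ cubes meet the layer $|\rho|\le3S$. Each of them meets a unit slab in a set of scaled measure $O((NS^{-20})^{d-1})$. Therefore, for any functions $q_j$,
$$
\Big\|1_{|\rho|\le3S}\sum_j\zeta_j\,q_j(\rho)\Big\|_k\le C\max_j\|q_j\|_* . \tag{10}
$$

Let $Z_{\nu j}$ be obtained from $\vartheta_\nu$ by the one-dimensional multiplier $e^{-\mathrm i\Theta_{\nu j}(\xi n_j)}$. Let $Z_j$ be obtained from $\vartheta_1$ by $e^{-(A_1+\mathrm i\Theta_{1j})(\xi n_j)}$. By (9) and Lemma 2, on $\operatorname{supp}\zeta_j$,
$$
e^{-\mathrm i\Theta_{\nu j}}(D)\chi_\nu=Z_{\nu j}(\rho)+O(S^{-18}),\qquad e^{-A_1-\mathrm i\Theta_{1j}}(D)\chi_1=Z_j(\rho)+O(S^{-18}). \tag{11}
$$
All these functions equal $\theta(\rho)$ when $|\rho|>2S$.

The quotient $\hat\vartheta_\nu/\hat\theta$ is both $1+O(|\xi|)$ and $O(1/(1+|\xi|))$. Thus (6) gives $\|Z_{1j}-Z_{2j}\|_{W^{1,2}}^2\le C\mathcal E$. Together with (10) and (11), this bounds $z_1-z_2$.

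By (5), $e^{-A_1(\xi n_j)}=(1+b^2\xi^2)^{-r/2}+O(\min\{1,|\xi|\})$. Hence (3) and (6) give
$$
\|Z_j-\bar F_{n_j}\|_{W^{1,2}}^2\le C\mathcal E,\qquad\text{where }\ \bar F_n(X)=\int_1^2F_n(X-v)\,dv .
$$
For $b=0$, (4) yields
$$
\|\bar F_n-F_n\|_*^2\le Ca_n\int_1^\infty\min\{a_n^{-2}u^{-1/2},u^{-3/2}\}\,du\le C .
$$
The bound persists for $b>0$, since $F_n$ is then an average of translates of the front for $b=0$. In the layer, (9) and Lemma 3 give $F_{n_j}(\rho)-F_{n(x)}(\rho)=O(S^{-9})$. Outside the layer, $|F_n(\rho)-\theta(\rho)|\le C(L^{1/3}/|\rho|)^{3/4}$, which has norm $O(1)$. These estimates and (10) bound $P-f_0F_n(\rho)$.

(3) We have $\|Z_{\nu j}'\|_2\le C$, because the multiplier has modulus one. Let $|v|\le\pi$, with $v$ a grid vector if the data are sampled. Up to an error of norm $O(1)$, the argument for (11) gives
$$
z_\nu(\cdot+v)-z_\nu=f_0\sum_j\zeta_j\big(Z_{\nu j}(\rho+v\cdot n_j)-Z_{\nu j}(\rho)\big).
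$$
By (10) this has norm $O(1)$. The same is clear for $\chi_1$. Now $[\xi]^2$ is at most $C\sum_l|e^{\mathrm i\beta\xi_l}-1|^2$ for sampled data, and at most $C\sum_l\int_0^1|e^{\mathrm iv\xi_l}-1|^2dv$ for continuous data. Parseval's identity gives the first claim. For the second, $|z_2|\le S$ in the layer and $|z_2|\le1$ elsewhere.

(4) Put $\tilde z=\sum_je^{-\mathrm i\Theta_{2j}}(D)(\zeta_jf_0\chi_2)$. In both assertions we only have to move $\zeta_jf_0$ through a kernel whose radius and variation are at most $S$. The kernel acts on a function bounded by $S$. The pointwise error is therefore $O(S^{23}/N)$, and its norm is $O(S^{23}N^{-1/2})=O(L^{-r})$.

(5) Split $e^{-A_1-\mathrm i\Theta_{1j}}(D)\chi_1$ into its parts with spectrum inside and outside $(1-3/L)B$. After multiplication by $\zeta_jf_0$, the first part has spectrum in $B$, up to a negligible error. The second has norm at most $Ce^{-L_1}\|[D]\chi_1\|_k$. Summing over $j$ gives $CS^{20d}e^{-L_1}\le C\epsilon/K$. ∎

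These estimates give the main result, which we state in the original variables.

**Theorem 1.** *There are constants $p=p(d,r)\ge4$, $L_0$ and $C$ with the following property. Assume (1), (2), $L\ge L_0$ and $L^p\le N\le1/\epsilon$. Let $f_0$ be a trigonometric polynomial of degree at most $N/L$ in each variable, with $|f_0|\le1$ and $|\nabla f_0|\le1$. Then, for all data $f$,*
$$
\sqrt k\,\big\|\mathcal Qf-f_0\,F_n(k\rho)\big\|\le C\,(L^{1/5}+\log K)^{1/2}+\frac{K\sqrt k}{\epsilon}\,\|f-f_0\|_\Omega . \tag{12}
$$

*Proof.* Choose $p$ so that (8) holds. We apply Lemma 1 with the function $y$ above and the vector $c$ defined by $\mathcal Fc=(1_Bh)(D)P$. Then $\mathcal F\mathcal R^{-1}c=\Pi P$. The item numbers below refer to Lemma 4.

By (5), the multipliers $m_1=1_Bhe^{-A_1}$ and $m_2=1_Bh^{-1}e^{A_2}$ satisfy $|m_\nu-1|\le C[\xi]$. Since $h\le CL^r$, item 4 shows that
$$
\mathcal Fc=m_1(D)z_1,\qquad \mathcal F\mathcal G^*y=m_2(D)z_2
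$$
up to errors $O(1)$ in $\|\cdot\|_k$. Items 2 and 3 now give $\sqrt k\,\|c-\mathcal G^*y\|_{\ell^2}\le C\sqrt{\mathcal E}$.

Next, $|e^{A_2}-1|\le Ce^{L_2}[\xi]$. By items 3 and 4,
$$
K\epsilon\|y\|_k\le CK\epsilon\,(\sqrt N+e^{L_2})\le C .
$$
By items 1 and 5,
$$
\sqrt k\,\|f-\mathcal Gc\|_\Omega\le\sqrt k\,\|f-f_0\|_\Omega+C\epsilon/K .
$$
Lemma 1 therefore bounds $\|\mathcal Qf-\Pi P\|_k$ by the right side of (12). Items 2 and 5 replace $\Pi P$ by $f_0F_n(k\rho)$. ∎

**Remark 1.**

1. **Size of the error.** For $b=0$, each fixed lobe of the front has squared norm of order $L^{1/3}/k$. Thus (12) resolves individual lobes when $\log K=o(L^{1/3})$ and its last term is bounded.
2. **Resolved data.** The last term is bounded once $f$ is approximated at degree $N/L$ to accuracy $\epsilon/(K\sqrt N)$. Analyticity is not required.

## 3 The exact profile on an interval

In this section $d=1$, $\Omega=[-1,1]$, $b=0$, and $\mathcal Q$ is the GTSVD. For sampled data $M$ is an integer, as in [15]. We fix a sufficiently small $\epsilon$ and let $N\to\infty$. The data are the restriction of a $C^1$ function $f$ on the torus. Expressions containing $\beta$ are read as limits when $\beta=0$.

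### 3.1 Reduction to a half-line

Let $E=[-1,1]+\mathcal Z$, and let $w$ be the $\mathcal Z$-periodic extension of $h^{-2}1_{[-1,1]}$. Put
$$
w^\circ(\xi)=\frac{1_{[-1,1]}(\xi)}{h(\xi)^2}\,\frac{\beta\xi/2}{\sin(\beta\xi/2)},\qquad 
\Psi(\lambda)=\begin{cases}1/\lambda,&\lambda>\epsilon^2,\\ 1/(\lambda-1),&\lambda\le\epsilon^2.\end{cases}
$$
On $L^2(-\infty,0)$ consider $W=\theta\,w(D)\,\theta$ and $g=\theta\,(1-w(D))\theta$. Define
$$
G_\epsilon=w^\circ(D)\big(\theta+\Psi(W)g\big).
$$
This function is band-limited and $G_\epsilon-\theta\in L^2$. It is therefore Lipschitz, and $G_\epsilon-\theta$ vanishes at infinity.

**Lemma 5.** *As $N\to\infty$,*
$$
\sup_{x\in\Lambda}\big|\mathcal Qf(x)-f(x)\,G_\epsilon\big(k(|x|-1)-\beta/2\big)\big|\to0 .
$$

*Proof.* Let $\chi$ be the indicator of $|x|\le x_0:=1+\beta/(2k)$, and put $W_N=\chi w(D)\chi$. For sampled data we identify grid functions with step functions on cells centred at the nodes. This identification is isometric and commutes with $w(D)$, so $W_N$ represents $\mathcal G\mathcal G^*$. Hence
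$$
\mathcal Qf=w^\circ(D)\big(\chi f+\Psi(W_N)(I-W_N)\chi f\big)+O(1/k)\quad\text{in }L^2(dx). \tag{13}
$$
The error comes from replacing the step function of $f$ by $f$.

For a compactly supported $V=(V_+,V_-)\in L^2(\mathbb R)^2$, put $V_N(x)=\sum_\pm V_\pm(k(\pm x-x_0))$. Write $u_N\rightsquigarrow U$ if $\limsup_N\sqrt k\,\|u_N-V_N\|_2\to0$ as $V\to U$. This relation preserves inner products in the limit.

If $u_N\rightsquigarrow U$, then $\chi u_N\rightsquigarrow\theta U$. Also $m(D)u_N\rightsquigarrow m(D)U$ for every even, bounded, piecewise continuous $m$. Indeed, for smooth $V,V'$ at one endpoint, Parseval's identity writes $k\|m(D)V_N-V_N'\|_2^2$ as a Riemann sum for $\|m(D)V-V'\|_2^2$.

If moreover $|m-1|\le C|\xi|$, then
$$
(m(D)-1)\chi f\rightsquigarrow(f(1),f(-1))\,(m(D)-1)\theta .
$$
To see this, apply the multiplier $(m-1)/(\mathrm i\xi)$ to $k^{-1}(\chi f)'$. The term $\chi f'$ contributes $O(1/k)$, and the two point masses again give Riemann sums.

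The number $\epsilon^2$ is not an eigenvalue of $W$. For an eigenfunction $u$, the function $(w-\epsilon^2)|\hat u|^2$ would be a real element of the Hardy space $H^1$ of the lower half-plane. It would therefore vanish, and $w\ne\epsilon^2$ forces $u=0$.

The rules above apply to all polynomials in $W_N$. Hence the spectral measures of $W_N$ for the vectors $\sqrt k(I-W_N)\chi f$ converge weakly, and $\Psi$ is continuous almost everywhere for the limit measure. Approximating $\Psi$ by polynomials in $L^2$ of that measure, we obtain from (13)
$$
\mathcal Qf-\chi f\rightsquigarrow U:=(f(1),f(-1))\,(G_\epsilon-\theta).
$$

It remains to pass to the uniform norm. The polynomial $\mathcal Qf$ differs from the Fejér mean of $\chi f$ by $O(k^{-1/2})$ in $L^2$. It is therefore uniformly bounded, and $O(k)$-Lipschitz by Bernstein's inequality. Let $V$ be $U$ times a wide smooth cutoff. Then $\mathcal Qf-\chi f-V_N$ is $O(k)$-Lipschitz on each of the two arcs bounded by $\pm x_0$. Its $L^2$ norm is eventually an arbitrarily small multiple of $k^{-1/2}$, so its supremum is arbitrarily small. ∎

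### 3.2 The profile and its asymptotics

For $|\xi|<1$, summing over the gaps of $E$ and using the product formula for the sine gives
$$
t(\xi):=\frac\pi2\,\mathcal H1_{\mathbb R\setminus E}(\xi)=\frac12\log\frac{\sin(\beta(1+\xi)/2)}{\sin(\beta(1-\xi)/2)} .
$$
Consequently
$$
\kappa_1=\frac\beta\pi\cot\frac\beta2,\qquad \kappa_3=\frac{\beta^3\cos(\beta/2)}{4\pi\sin^3(\beta/2)} .
$$
Put $w_1=h(1)^{-2}$ and $\omega_0=\epsilon^2/(w_1-\epsilon^2)$, and define $s$ by $\omega_0=e^{-\pi s}$.

**Lemma 6.** *We have $\hat G_\epsilon=1_{(-1,1)}\,e^{-\mathrm ist}R_\epsilon\,\hat\theta$, where*
$$
R_\epsilon=w^\circ\,\frac{\sinh t}{t}\sum_{m\ge0}\frac{\mathrm it}{\pi m+\mathrm it}\,(-\omega_0)^mH_m . \tag{14}
$$
*The functions $H_m$ do not depend on $\epsilon$. They satisfy $\|H_m\|_{W^{1,4}(-1,1)}\le C^{m+1}$, $H_0(0)=1$ and*
$$
\Big|\sum_{m\ge0}(-\omega_0)^mH_m(1)\Big|=\frac1{w_1}\sqrt{\frac{w_1-\epsilon^2}{1-\epsilon^2}} . \tag{15}
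$$

*Proof.* For $z>0$ put $q=\log\frac{w+z}{1+z}$ and $q_\pm=\frac12(q\mp\mathrm i\mathcal Hq)$. Since $q/\xi\in L^2$, the functions $q_\pm/\xi$ belong to the Hardy spaces $H^2_\pm$ of the upper and lower half-planes. The real part of $q_\pm$ is half the Poisson integral of $q$, and so is bounded. Hence $(e^{\mp q_\pm}-1)/\xi\in H^2_\pm$.

Define $\hat Y_z=e^{-q_+}\hat\theta$, so that $(w+z)\hat Y_z=(1+z)e^{q_-}\hat\theta$. Then $Y_z-\theta\in L^2(-\infty,0)$, and $(w(D)+z)Y_z=1+z$ on $(-\infty,0)$. That is,
$$
Y_z=\theta+(W+z)^{-1}g .
$$

Let $w^\flat$ be the Lipschitz function equal to $w$ on $E$ and to $w_1$ elsewhere. Put $q^\flat=\log\frac{w^\flat+z}{1+z}$ and $\omega=z/(w_1+z)$. Then $q=q^\flat+1_{\mathbb R\setminus E}\log\omega$, and so
$$
\hat Y_z=\omega^{\mathrm it/\pi}e^{-q^\flat_+}\,\hat\theta\qquad\text{for }0<|\xi|<1 .
$$
By analytic continuation, this formula for $\theta+(W+z)^{-1}g$ holds for all $z\notin(-\infty,0]$.

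The operator $\mathcal H$ maps bounded even Lipschitz functions continuously into the algebra $W^{1,4}(-1,1)$. Hence
$$
\frac{w_1+z}{w_1(1+z)}\,e^{-q_+^\flat}=:\sum_{m\ge0}H_m\,\omega^m
$$
is analytic near $\omega=0$ with values in that space. Clearly $H_0(0)=1$. Evaluating at $z=-\epsilon^2$, where $q^\flat$ is real, gives (15).

By the residue theorem,
$$
\Psi(\lambda)=\frac1{2\pi\mathrm i}\oint_{|z|=\epsilon^2}\frac{dz}{z(1+z)(\lambda+z)}\qquad(\lambda\ne\epsilon^2).
$$
Omit a shrinking symmetric arc around $-\epsilon^2$. By partial fractions, the remaining integrals are uniformly bounded for $\lambda\in[0,1]$. Since $\epsilon^2$ is not an eigenvalue, the formula holds for $W$ as a strong limit. Thus on $(-1,1)$ the transform of $\theta+\Psi(W)g$ is $\hat\theta$ times
$$
\sum_m\frac{H_m}{2\pi\mathrm i}\int_{\omega_0e^{-\mathrm i\pi}}^{\omega_0e^{\mathrm i\pi}}\omega^{m-1+\mathrm it/\pi}\,d\omega=e^{-\mathrm ist}\sum_m(-\omega_0)^mH_m\,\frac{\mathrm i\sinh t}{\pi m+\mathrm it}.
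$$
Multiplication by $w^\circ$ gives (14). ∎

For the classical method, $H_0=1$ and all other $H_m$ vanish. With continuous data the profile is then
$$
G_\epsilon(X)=\frac12+\frac1\pi\int_0^\infty\frac{\sin(st-X\tanh t)}{t\cosh t}\,dt,\qquad s=\frac1\pi\log(\epsilon^{-2}-1).
$$

**Theorem 2.** *In the setting of this section, the limit profile of Lemma 5 has the following properties.*

1. *As $\epsilon\to0$,*
$$
\sup_{X\in\mathbb R}\Big|G_\epsilon(X)-\mathcal A\Big(\frac{X-\kappa_1L}{(\kappa_3L)^{1/3}}\Big)\Big|\to0 .
$$
*In particular, if $f>0$ on $[-1,1]$, then*
$$
\lim_{\epsilon\to0}\ \lim_{N\to\infty}\ \min_\Lambda\mathcal Qf=-\mathfrak g\,\max\{f(1),f(-1)\}.
$$

2. *For fixed small $\epsilon$ there is a real constant $\delta_\epsilon$ such that, as $X\to+\infty$,*
$$
G_\epsilon(X)=\frac{\sqrt{2\kappa_1}}{h(1)}\,\frac{1-\epsilon^2h(1)^2}{\sqrt{1-\epsilon^2}}\;\frac{\cos(X-\frac s2\log X+\delta_\epsilon)+o(1)}{\sqrt X\,\log X}.
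$$

*Proof.* By Lemma 6,
$$
G_\epsilon(X)=\frac12+\frac{\mathrm i}{2\pi}\,\mathrm{p.v.}\!\int_{-1}^1e^{\mathrm i(X\xi-st(\xi))}R_\epsilon(\xi)\,\frac{d\xi}\xi. \tag{16}
$$

(1) The odd function $t$ has positive Taylor coefficients, so $t'''\ge t'''(0)>0$. Van der Corput's lemma for the third derivative gives
$$
\Big|\int_Ie^{\mathrm i(X\xi-st)}\,d\xi\Big|\le CL^{-1/3}
$$
for all intervals $I\subset(-1,1)$ and all $X$. By (14), $(R_\epsilon-1)/\xi$ converges in $L^1(-1,1)$ as $\epsilon\to0$. Approximating its limit by step functions shows that $R_\epsilon$ may be replaced by $1$ in (16), with an error that tends to zero uniformly in $X$.

It remains to compare
$$
\int_0^1\sin(st-X\xi)\,\frac{d\xi}\xi\qquad\text{and}\qquad\int_0^\infty\sin(\Phi_n-X\xi)\,\frac{d\xi}\xi=\pi\Big(F_n(X)-\frac12\Big).
$$
Fix a large $J$. By the same lemma and an integration by parts, the range $\xi\ge JL^{-1/3}$ contributes $O(1/J)$ to each integral. On the remaining range, $st-\Phi_n=O(\xi+L\xi^5)$, because $s=2L/\pi+O(1)$. The difference there tends to zero. Letting $J\to\infty$ proves the first claim. The second follows from Lemma 5.

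(2) Split the inverse Fourier transform of $\hat G_\epsilon$ by a smooth partition of unity. On compact subsets of $(-1,1)$, the function $e^{-\mathrm ist}R_\epsilon$ lies in $W^{1,4}$. There $v=(e^{-\mathrm ist}R_\epsilon-1)/\xi$ satisfies
$$
v=O(|\xi|^{-1/4}),\qquad \int_{|\xi|>1/X}|v'|=O(X^{1/4}).
$$
Integrating by parts on $|\xi|>1/X$ shows that the interior contributes $O(X^{-3/4})$.

Near $\xi=1$ put $u=1-\xi$, so that $e^{2t}\sim2\sin\beta/(\beta u)$. The amplitude in (16) has the form
$$
\frac{\mathrm i\,e^{-\mathrm ist}R_\epsilon}{2\pi\xi}=\frac{u^{(\mathrm is-1)/2}\,V(u)}{\log(1/u)},
$$
where $V$ is continuous and of bounded variation. By (14) and (15),
$$
|V(0)|=\frac{\sqrt{\pi\kappa_1}}{2\pi}\sqrt{\frac{w_1-\epsilon^2}{1-\epsilon^2}} .
$$
For fixed $J$ and large $X$, integration by parts bounds the contribution of $u\ge J/X$ by $O(J^{-1/2}X^{-1/2}/\log X)$. On $u\le J/X$ we rescale $u$ by $X$. Letting $X\to\infty$ and then $J\to\infty$, we find that this endpoint contributes
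$$
(1+o(1))\,e^{\mathrm iX}\,V(0)\,\Gamma\Big(\frac{1+\mathrm is}2\Big)\frac{(\mathrm iX)^{-(1+\mathrm is)/2}}{\log X}.
$$
The endpoint $-1$ contributes the complex conjugate. The stated amplitude follows from
$$
\Big|\Gamma\Big(\frac{1+\mathrm is}2\Big)\,\mathrm i^{-(1+\mathrm is)/2}\Big|^2=\frac{2\pi}{1+\omega_0}.\qquad∎
$$

## 4 The design of the weight and the filter

We return to the setting of Section 2, in any dimension. For positive data we measure the undershoot by its normalized energy
$$
\mathcal D=kL^{-1/3}\,\|\min\{\mathcal Qf,0\}\|^2 .
$$
Put $\mathcal I(\tau)=\int_{\mathbb R}\min\{\mathcal A_\tau,0\}^2\,du$ and $\mathcal I(\infty)=0$.

**Theorem 3.** *Let $f$ be real-analytic and positive in a neighbourhood of $\Omega$. Assume (1) and (2), and let $\epsilon\to0$ with $(2L)^p\le N\le1/\epsilon$.*

1. *Suppose that $\log K=o(L^{1/3})$ and $bL^{-1/3}\to\tau\in[0,\infty]$. Then, for every choice of filters,*
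$$
\mathcal D\to\int_{\partial\Omega}f^2\,\kappa_3(n)^{1/3}\,\mathcal I\big(\tau\kappa_3(n)^{-1/3}\big)\,dS .
$$
*This limit is zero if and only if $\tau=\infty$. If $\tau=0$, then also*
$$
\limsup\,\min_\Lambda\mathcal Qf\le-\mathfrak g\max_{\partial\Omega}f .
$$

2. *Suppose that $b=0$ and $L^{-1/3}\log K\to\infty$. Then there are filters satisfying (2) for which $\mathcal D\to0$.*

*Proof.* Using a cutoff, extend $f$ to a nonnegative periodic function of Gevrey order 2. Its Fourier partial sum of degree $\lfloor N/L\rfloor$ has $C^1$ error $O(e^{-c\sqrt{N/L}})$. Since $p\ge4$, Theorem 1 gives
$$
k\,\|\mathcal Qf-fF_n(k\rho)\|^2\le C_f\,\mathcal E . \tag{17}
$$

(1) The right side of (17) is $o(L^{1/3})$, so $\mathcal Qf$ may be replaced by $fF_n(k\rho)$ in $\mathcal D$. Use the nearest boundary point and $u=(k\rho-\kappa_1L)/a_n$ as coordinates. The volume element is $(1+o(1))k^{-1}a_n\,du\,dS$ for bounded $u$, and at most a constant times this everywhere.

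By (4), the negative part of $\mathcal A_\tau$ is bounded by the Gamma average $\mathcal M_\tau$ of $\mathcal M$, defined in the same way as $\mathcal A_\tau$. For bounded $\tau$ we have $\mathcal M_\tau\le C\mathcal M$. As $\tau\to\infty$, Plancherel's theorem gives $\|\mathcal M_\tau\|_2\to0$. The formula for the limit follows by dominated convergence. It also holds for sampled data: for bounded $u$ the mesh in $u$ tends to zero, and the majorants change by a bounded factor across any grid cell.

Next we show that $\mathcal I(\tau)>0$ for finite $\tau$. For $\operatorname{Re}z<0$,
$$
\int_{\mathbb R}(\mathcal A_\tau-\theta)\,e^{zu}\,du=\frac{e^{-z^3/3}(1-\tau z)^{-r}-1}{z}.
$$
The integral over $u<0$ is entire, and the right side is analytic near $z=0$. Suppose that $\mathcal A_\tau\ge0$. By Landau's theorem, the Laplace transform of a nonnegative function is singular at its abscissa of convergence. The integral must therefore converge absolutely on a line $\operatorname{Re}z=z_0$ with small $z_0>0$, and it is bounded there. This is impossible, because $|e^{-z^3/3}|=e^{-z_0^3/3+z_0(\operatorname{Im}z)^2}$ on that line.

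Finally let $\tau=0$ and $\delta>0$. On a set of $\mu$-measure at least $c_\delta L^{1/3}/k$ we have $fF_n(k\rho)\le-\mathfrak g\max_{\partial\Omega}f+\delta$. By (17), this set eventually contains a point where $|\mathcal Qf-fF_n(k\rho)|\le\delta$.

(2) Average the $m$ GTSVD filters with thresholds $\epsilon K^{-j/m}$, $1\le j\le m$. The average satisfies (2). Apply (17) to each of the $m$ extensions, with its own threshold and with filter constant one. The centres of their fronts are separated by at least $c\,m^{-1}\log K$, which is much larger than $L^{1/3}$. The corresponding translates of $\mathcal M$ are therefore asymptotically orthogonal, and $\limsup\mathcal D\le C_f/m$. Now let $m\to\infty$ slowly. ∎

**Remark 2.**

1. **What a fixed profile achieves.** By Theorem 2, a weight $h(\ell/N)$ divides the distant ripples by about $h(1)$. It does not change the limiting depth of the first undershoot.
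2. **Choice of the weight.** Within the family (1), the weight must start to grow at an index $N/b$ much smaller than $N/\log^{1/3}(1/\epsilon)$. A rule independent of $\epsilon$, such as $h(1/4)=10$, cannot meet this condition at all precisions.
3. **Double precision.** The second-order weight of [15] is $1+144\xi^2$, that is, $b=12$ and $r=2$. For $\epsilon=10^{-14}$ and $\gamma T=6$, the front width is $a_n\approx2.7$. Thus $b$ exceeds $a_n$ by a factor of about four, which agrees with the suppression reported in [15]. This comparison is only indicative, since the constants in Theorem 1 are not explicit.

## 5 Conclusions and remarks

- A regularized Fourier extension has a Gibbs phenomenon of its own, displaced into the extended region. Under the hypotheses of Theorem 1, its limiting shape is the same for all dimensions, domains, sampling ratios, fixed weight profiles and filters with bounded $K$. The normal direction and the product $\gamma T$ determine only the position and width of the front.

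- Weights remove the undershoot far more cheaply than filters. With $r=1$, a dynamic range $\max h/\min h$ slightly larger than $L^{1/3}$ is enough. With a fixed weight profile, no filter succeeds while its constant in (2) is $\exp(o(L^{1/3}))$.

- For $d\ge2$ the front law is an $L^2$ statement. It gives the lower bound $\mathfrak g$ for the pointwise undershoot, but no pointwise upper bound. The ripple law of Theorem 2 concerns the limit profile, so it does not describe points at a fixed distance from the interval for finite $N$.

- The exponent $p$ has not been optimized. Domains with corners and unbounded weights independent of $N$ are not covered.
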